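\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ba}{\bar\alpha}
\newcommand{\bd}{\bar\delta}
\newcommand{\br}{\bar\rho}
\newcommand{\Solve}{\mathrm{Solve}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Accelerated Randomized Methods in Convex Optimization\\ with Outliers and Relative Errors in the Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study accelerated block-coordinate, directional and derivative-free methods for smooth convex minimization with an inexact oracle. The unifying theorem of Dvurechensky, Gasnikov, Tyurin and Zholobov needs every answer of the oracle to be accurate. We allow $B$ answers to be arbitrary, at moments chosen by an adaptive adversary, and show that $B$ enters the complexity additively. Let $\rho T$, with $T=R/\sqrt\e$, be the usual accelerated complexity. For every $\eta>0$ and up to a logarithmic factor, both $\rho(T+T^\eta B)$ and $\rho(T^{1+\eta}+B)$ calls suffice. For directional search, a constant fraction of all answers may be arbitrary. In the first bound, the other answers may have an absolute error $\sqrt\rho$ times larger than that theorem permits, which is optimal. For unconstrained Euclidean problems they may also have a relative error. In particular, with condition number $\kappa$, the complexity $O(\sqrt\kappa\ln(1/\e))$ survives a relative gradient error $\kappa^{-\eta}$ for every $\eta>0$, whereas the guarantees known to us need $O(\kappa^{-1/2})$. For span methods, we prove that it does not survive errors much larger than $1/\ln\kappa$.
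\end{abstract}

\section*{Introduction}

Randomized methods for smooth convex minimization see only a random part of the gradient at each step, for example one block or one directional derivative. Dvurechensky, Gasnikov, Tyurin and Zholobov \cite{DGTZ} gave a common analysis of the accelerated versions of these methods under an inexact oracle. Let $\rho$ be the normalizing coefficient of the oracle, such as the number of blocks, and let every answer have error at most $\delta$. Their main theorem gives
\begin{equation}\label{eq:source}
\mE f(x_k)-f_*\le \frac{8\rho^2P_0^2}{(k-1+2\rho)^2}+4(k-1+2\rho)^2\delta^2,
\end{equation}
where $P_0^2=(1-1/\rho)(f(x_0)-f_*)+V[x_0](x_*)$ and $V$ is a Bregman divergence. Accuracy $\e$ is thus reached in $O(\rho P_0/\sqrt\e)$ calls if $\delta=O(\e/(\rho P_0))$.

The uniform bound on the error is a strong requirement. It excludes a simulation that occasionally fails, and it excludes errors proportional to the quantity measured. Momentum carries an error through the rest of the run, so one wrong answer can ruin the result. Repeating every query $2B+1$ times protects against $B$ wrong answers, but multiplies the complexity by $B$. We therefore ask the following question. \textit{Can acceleration be kept when many answers are arbitrary and the others have a large relative error?} We show that it can.

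\subsection*{Related Work}

Accelerated coordinate descent goes back to \cite{Nes12} and was developed in \cite{FR,AQRY}, among many other works. Accelerated directional and derivative-free methods are due to \cite{NS}. The closest work to ours is \cite{DGTZ}. For spherical directions and uniformly bounded errors, a better dependence on the dimension than in \eqref{eq:source} was obtained in \cite{DGG}. With exact function values, the accelerated complexity is optimal at moderate accuracy \cite{Dorn}. Models of noisy oracles are surveyed in \cite{BCS}.

Arbitrary corruptions of gradients have been studied in online convex optimization \cite{vE,ZC}. For Lipschitz objectives, the regret bound of \cite{ZC} leads to a complexity of order $\e^{-2}+B\e^{-1}$, up to logarithms. We know of no accelerated bound that is additive in $B$, even for the full gradient.

Gradients with relative error $\alpha$ are treated in \cite{Gan,VGDS,Kor,Vas25}. For condition number $\kappa$, the largest level at which we know the complexity $O(\sqrt\kappa\ln(1/\e))$ to have been proved is $\alpha=O(\kappa^{-1/2})$ \cite{Kor,Vas25}.

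Our method uses several known ideas. Its accelerated loop is the contracting proximal method of \cite{DN}, with a relative stopping rule in the style of \cite{MS}. Accelerating a randomized inner solver by an outer proximal loop is the idea of Catalyst \cite{LMH}. Our innermost step follows the analysis of dual coordinate ascent \cite{SZ}. We pass from a small objective gap to a small residual by a Bregman counterpart of recursive regularization \cite{AZ,LOZ}. The majority rule for vectors is from \cite{NY}. Checking and redoing work is classical in searching with lies \cite{RMKWS} and, on a hierarchy of scales, in coding for interactive communication \cite{Sch}.

\subsection*{Our Approach and Contributions}

The state of an accelerated method depends on all past answers and is expensive to check. In contrast, an approximate proximal point can be checked by measuring the gradient at that one point. We compute a proximal point with a long step from proximal points with shorter steps, recursively. Each result is checked with a number of oracle calls proportional to the work spent on it. To waste some amount of work, the adversary must then corrupt a fixed fraction of that amount, and this fraction does not decrease with the depth of the recursion.

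The main difficulty is to reach a checkable point without losing a logarithm in the cost, or a constant factor in the noise level, at every scale. Lemma~\ref{lem:attempt} does this for an arbitrary prox-function.

Let $R^2\ge V[x_0](x_*)$ and $T=R/\sqrt\e$, and let $\br$ stand for $\rho$ times a logarithm. Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{th:main} gives an $\e$-solution with probability one, despite $B$ arbitrary answers. For any fixed $\eta>0$, the expected number of calls can be made $O(\br(T+T^\eta B))$ or $O(\br(T^{1+\eta}+B))$. All seven examples of \cite{DGTZ} are covered, including the entropy setup.
\item The first bound holds for $\delta=O(\e/(\sqrt\rho R))$. This level is optimal, and a term $\rho B$ is necessary (Proposition~\ref{pr:lower}).
\item For directional and derivative-free search in $\R^n$, the complexity is $O(nT^{1+\eta}+B)$, so a constant fraction of the answers may be arbitrary (Section~\ref{S:ex}).
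\item For unconstrained Euclidean problems, a relative error $\kappa^{-\eta}$ costs only a constant factor, and a relative error $c/\ln\kappa$ costs a factor $\kappa^{o(1)}$ (Corollary~\ref{cor:rel}). Span methods need $\Omega(\kappa^{1/2+\alpha/8})$ calls at relative error $\alpha$ (Theorem~\ref{th:lower}).
\end{itemize}

The comparison with \eqref{eq:source} has some limits. We lose the logarithm in $\br$. We work with two concrete forms of sampling instead of the abstract operators of \cite{DGTZ}. The method needs $R$ and upper bounds on the error parameters as inputs. We count only oracle calls, and our absolute constants are large.

Section~\ref{S:prel} states the assumptions. Section~\ref{S:method} contains the method and the main theorem, which Section~\ref{S:sc} extends to strongly convex functions. Section~\ref{S:ex} gives applications, and Section~\ref{S:low} gives lower bounds.

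\section{Preliminaries}\label{S:prel}

\subsection{Notation}

Let $E$ be a real space of dimension $p$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, and let $Q\subseteq E$ be closed and convex. A prox-function $d$ is continuous and $1$-strongly convex on $Q$. It has a continuous selection of subgradients $\nabla d$ on the set $Q^0$ where subgradients exist. For $u\in Q^0$ and $x\in Q$, put
\[
V[u](x)=d(x)-d(u)-\la\nabla d(u),x-u\ra\ge\tfrac12\|x-u\|^2 .
\]
We use two standard facts \cite{BN}. The point $u_+=\argmin_{x\in Q}\{\la g,x\ra+V[u](x)\}$ lies in $Q^0$ and satisfies
\begin{equation}\label{eq:three}
\la g,u_+\ra+V[u](u_+)+V[u_+](x)\le\la g,x\ra+V[u](x),\qquad x\in Q.
\end{equation}
Also, as functions of $x$,
\begin{equation}\label{eq:shift}
V[u](x)=V[u'](x)+\la\nabla d(u')-\nabla d(u),x\ra+\mathrm{const}.
\end{equation}
The setup is \emph{Euclidean} if the norm comes from an inner product and $d=\frac12\|\cdot\|^2$. In that case we identify $E^*$ with $E$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

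\subsection{Problem Statement and Assumptions}

We solve $\min_{x\in Q}f(x)$, where $f$ is convex and differentiable on $E$. The minimum $f_*$ is attained at $x_*$. We are given $x_0\in Q^0$ and $R$ with $V[x_0](x_*)\le R^2$.

\begin{assumption}[Sampling]\label{A:P}
The random projector $P$ on $E$ is of one of two kinds.
\begin{itemize}
\item[(B)] $E=\prod_{i=1}^nE_i$, $Q=\prod_iQ_i$, $\|x\|^2=\sum_iL_i\|x^{(i)}\|_i^2$ and $d(x)=\sum_iL_id_i(x^{(i)})$, with arbitrary norms and prox-functions in the blocks. The projector $P$ keeps one uniformly random block. We put $\rho=n$ and $\br=\rho\ln(2\rho)$.
\item[(E)] The setup is Euclidean, $P$ is an orthogonal projector with $\mE P=I/\rho$, and $x+P(y-x)\in Q$ for all $x,y\in Q$. We put $\br=\rho\ln(2\rho p)$.
\end{itemize}
\end{assumption}

The full gradient is case (B) with $n=1$. In both cases $x+P(y-x)\in Q$ for $x,y\in Q$, and
\begin{equation}\label{eq:avg}
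\mE P=\frac I\rho,\qquad \mE\|Pv\|^2=\frac{\|v\|^2}\rho,\qquad
\mE\, d(x+P(y-x))=d(x)+\frac{d(y)-d(x)}\rho .
\end{equation}

\begin{assumption}[Smoothness]\label{A:S}
For all $x\in Q$, $v\in E$ and every value of $P$,
\[
f(x+Pv)\le f(x)+\la\nabla f(x),Pv\ra+\tfrac12\|Pv\|^2 .
\]
\end{assumption}

Since $x+v=\mE(x+\rho Pv)$, Jensen's inequality and \eqref{eq:avg} give
\begin{equation}\label{eq:rho}
f(x+v)\le f(x)+\la\nabla f(x),v\ra+\tfrac\rho2\|v\|^2,\qquad x\in Q,\ v\in E.
\end{equation}

\begin{assumption}[Oracle with outliers]\label{A:O}
A call at $x\in Q$ draws an independent copy of $P$. It returns $P$ and $P^T\nabla f(x)+\xi$, where $\xi=P^T\xi$. On all calls except at most $B$, which we call \emph{outliers},
\begin{equation}\label{eq:err}
\|\xi\|_*\le\delta+\alpha\|P^T\nabla f(x)\|_* .
\end{equation}
We allow $\alpha>0$ only if the setup is Euclidean and $Q=E$.
\end{assumption}

The errors and the moments of the outliers may depend on the whole history and on the current $x$ and $P$, but not on future random draws. For $B=\alpha=0$ this is the error model of \cite{DGTZ}, with the same $\delta$. Throughout, we put
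\[
\bd=9\sqrt\rho\,\delta,\qquad \ba=12\alpha,
\]
and we assume $\ba\le1/10$.

\section{Verified Accelerated Randomized Method}\label{S:method}

We first describe the subproblems of the method and the way their solutions are checked. We then state the method and prove Theorem~\ref{th:main}.

\paragraph{Tasks.}
A \emph{task} is a pair $(\phi,u)$, where $u\in Q^0$ and, up to an additive constant,
\begin{equation}\label{eq:task}
\phi(z)=\frac as f\big((1-s)x^\circ+sz\big)-\la q,z\ra,\qquad a>0,\ \ s\in(0,1],\ \ x^\circ\in Q,\ \ q\in E^*.
\end{equation}
It asks to minimize $\Phi=\phi+V[u]$ over $Q$ approximately. Its \emph{curvature} is $as$: the function $\phi$ satisfies Assumption~\ref{A:S} and \eqref{eq:rho} with the quadratic terms multiplied by $as$. One oracle call gives $P^T\nabla\phi(z)+a\xi$. For $z\in Q$ and $g\in E^*$, define nonnegative quantities by
\begin{gather*}
S(z)=\Phi(z)-\min_Q\Phi,\qquad D(z)^2=2V[u](z),\qquad e(g)=a\bd+\ba\|g+q\|_*,\\
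r(z,g)^2=2\max_{x\in Q}\big\{\la g,z-x\ra+V[u](z)-V[u](x)\big\}.
\end{gather*}
The pair $(z,g)$ is \emph{$(\sigma,\Gamma)$-accurate} if
\[
r(z,g)^2\le\sigma D(z)^2+\Gamma^2e(g)^2 .
\]
This is checked with one prox-mapping and no oracle calls. The pair is \emph{reliable} if
\[
\|g-\nabla\phi(z)\|_*\le\min\{e(g),\,e(\nabla\phi(z))\}.
\]

\paragraph{Measurements.}
An \emph{estimate} of $\nabla f(x)$ is obtained as follows. In case (B), call the oracle at $x$ until every block has appeared, and keep the first answer for each block. In case (E), draw batches of $b=\lceil8\rho\ln(4p)\rceil$ calls until the sum $\Sigma$ of the projectors in a batch satisfies $\frac b{2\rho}I\preceq\Sigma\preceq\frac{2b}\rho I$. Then apply $\Sigma^{-1}$ to the sum of the answers in that batch.

A \emph{measurement of length $\tau$} at $z$ computes $\tau$ estimates at $(1-s)x^\circ+sz$. Among them it selects the center $\hat g$ of a smallest ball containing more than half of the estimates. It returns $g=a\hat g-q$. We call the measurement reliable if $(z,g)$ is reliable.

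\paragraph{Parameters.}
The method has one free parameter $h=2^j$, with an integer $j\ge1$. Put $\Lambda=256$, $\gamma=\frac12+\frac6j$, $\tau_0=1$ and $\Gamma_0=10$. For levels $t\ge1$, put
\[
t'=\max\{0,t-2j\},\qquad m_t=512\min\{h,\lceil2^{t/2}\rceil\},\qquad \tau_t=\lceil2^{\gamma t}\rceil,\qquad
\Gamma_t=\Big(1+\frac{C_1}{m_t}\Big)\Gamma_{t-1}+C_1 .
\]
The absolute constant $C_1\ge6$ is fixed in Lemma~\ref{lem:attempt}.

\begin{algo}[Accelerated loop of length $m$ for a task $(\phi,u)$]\label{alg:loop}
Put $y_0=u_0=u$, $A_k=\Lambda k^2/m^2$, $\beta_k=A_k-A_{k-1}$ and $\theta_k=\beta_k/(1+A_k)$. For $k=1,\dots,m$:
\begin{enumerate}
\item Obtain a pair $(z_k,g_k)$ for the task $(\phi_k,u_{k-1})$, where
\[
\phi_k(z)=\frac{A_k}{1+A_k}\,\phi\Big(\frac{A_{k-1}y_{k-1}+\beta_kz}{A_k}\Big)+\theta_k\la\nabla d(u_{k-1})-\nabla d(u),z\ra .
\]
\item Put $y_k=(A_{k-1}y_{k-1}+\beta_kz_k)/A_k$ and $u_k=\argmin_{x\in Q}\{\la g_k,x\ra+V[u_{k-1}](x)\}$.
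\end{enumerate}
\end{algo}

\begin{algo}[$\Solve_t(\phi,u)$, for a task of curvature at most $2^t$]\label{alg:solve}
Repeat the following \emph{attempt} until one is accepted.
\begin{enumerate}
\item If $t=0$, take a measurement $g^0$ of length $1$ at $u$, and put
\[
z^0=\argmin_{x\in Q}\{\la g^0,x\ra+(1+\rho)V[u](x)\},\qquad \ell=\lceil4\rho\ln(128\rho)\rceil .
\]
For $k=0,\dots,2\ell-1$, get $P$ and $\tilde g=P^T\nabla\phi(z^k)+a\xi$ from one call, and put
\[
w^k=\argmin\{\la\tilde g,w\ra+V[u](w):\ w\in Q,\ w-z^k\in\operatorname{im}P\},\qquad z^{k+1}=\tfrac12(z^k+w^k).
\]
Then draw $z$ uniformly from $z^\ell,\dots,z^{2\ell-1}$.
\item If $t\ge1$, run Algorithm~\ref{alg:loop} with $m=m_t$, obtaining each pair from $\Solve_{t'}$. Then let $(z',g')=\Solve_{t-1}(\phi',u_m)$, where
\[
\phi'(x)=2\phi\Big(\frac{y_m+x}2\Big)+\la\nabla d(u_m)-\nabla d(u),x\ra,
\]
and put $z=\frac12(y_m+z')$.
\item Take a measurement $g$ of length $\tau_t$ at $z$. If $(z,g)$ is $(\frac1{16},\Gamma_t)$-accurate, accept the attempt and return $(z,g)$.
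\end{enumerate}
\end{algo}

\begin{algo}[Verified Accelerated Randomized Method]\label{alg:main}
Put $\lambda=4R^2/\e$ and $t=\lceil\log_2\lambda\rceil$. Run Algorithm~\ref{alg:loop} with $m=m_t$ for the task $(\lambda f,x_0)$, and output $\hat x=y_m$. Each pair in this loop is obtained as follows.
\begin{enumerate}
\item Call $\Solve_{t'}$ on the current subtask $\lfloor4B/\tau_{t'}\rfloor+1$ times.
\item Draw one of the returned points $z$ uniformly, and take a new measurement $g$ of length $2B+1$ at $z$. Repeat this step until $(z,g)$ is $(\frac14,\Gamma_t)$-accurate.
\end{enumerate}
\end{algo}

These procedures are well defined whatever the oracle answers. Indeed, $\phi_k$ has the form \eqref{eq:task} with
\begin{equation}\label{eq:child}
a_k=\theta_ka,\qquad s_k=s\beta_k/A_k,\qquad q_k=\theta_k\big(q-\nabla d(u_{k-1})+\nabla d(u)\big).
\end{equation}
Since $\beta_k^2/A_k\le4\Lambda/m^2$, its curvature is at most $2^t\cdot4\Lambda/m_t^2\le2^{t'}$. The function $\phi'$ has parameters $a$, $s/2$ and $q'=q-\nabla d(u_m)+\nabla d(u)$, so its curvature is at most $2^{t-1}$. All queries lie in $Q$.

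\begin{lemma}\label{lem:meas}
Conditionally on the past, an estimate uses at most $C\br$ calls in expectation. A measurement of length $\tau$ that meets fewer than $\tau/2$ outliers is reliable.
\end{lemma}

\begin{proof}
In case (B), the expected number of calls is at most $n(1+\ln n)$. In case (E), we use the matrix Chernoff bound \cite{Tro}. For a sum $\Sigma$ of independent matrices between $0$ and $I$ with mean $\mu I$, it bounds the probability of each of the events $\lambda_{\min}(\Sigma)\le\mu/2$ and $\lambda_{\max}(\Sigma)\ge2\mu$ by $p\exp(-\mu/8)$. With $\mu=b/\rho$, a batch is therefore kept with probability at least $\frac12$.

An estimate at $x$ that meets no outlier has error at most $\omega=\sqrt{2\rho}\,\delta+2\alpha\|\nabla f(x)\|_*$. In case (B), this follows from \eqref{eq:err} and Minkowski's inequality. In case (E), for a unit vector $v$,
\[
\Big\la\Sigma^{-1}\sum_i\xi_i,v\Big\ra=\sum_i\la\xi_i,P_i\Sigma^{-1}v\ra
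\le\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}\la\Sigma^{-1}v,v\ra^{1/2}
\le\Big(\sqrt b\,\delta+\alpha\sqrt{\tfrac{2b}\rho}\,\|\nabla f(x)\|\Big)\sqrt{\tfrac{2\rho}b}=\omega .
\]
If there are fewer than $\tau/2$ outliers, more than half of the estimates lie within $\omega$ of $\nabla f(x)$. The selected ball then has radius at most $2\omega$ and contains one of them. Hence
\[
\|g-\nabla\phi(z)\|_*\le3a\omega\le\tfrac12e(\nabla\phi(z))\le\tfrac12e(g)+\tfrac12\|g-\nabla\phi(z)\|_*,
\]
which proves reliability.
\end{proof}

We will use the elementary inequality
\begin{equation}\label{eq:elem}
\big(\sqrt{x^2+y^2}+w\big)^2\le x^2+y^2+2w(x+y)+w^2\le2x^2+(y+2w)^2,\qquad x,y,w\ge0 .
\end{equation}

\begin{lemma}\label{lem:facts}
For every task, $z\in Q$ and $g\in E^*$, the following hold.
\begin{itemize}
\item[(a)] $S(z)\le\frac12r(z,\nabla\phi(z))^2$.
\item[(b)] $|e(g)-e(0)|\le\ba\,(r(z,g)+D(z))$.
\item[(c)] Let $(z,g)$ be reliable and $\ba\Gamma\le1$. If one of the pairs $(z,g)$ and $(z,\nabla\phi(z))$ is $(\sigma,\Gamma)$-accurate, then the other is $(2\sigma,\Gamma+3)$-accurate.
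\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is convexity of $\phi$. Part (b) is trivial if $\ba=0$. Otherwise the problem is Euclidean and unconstrained, so $r(z,g)=\|g+z-u\|$ and $D(z)=\|z-u\|$. Thus $\|g\|\le r(z,g)+D(z)$.

For (c), let $g_1$ be the vector in the accurate pair and $g_2$ the other one. Put $r_1=r(z,g_1)$ and $w=\|g_1-g_2\|_*$, and let $x_1$ attain the maximum that defines $r_1$. By strong convexity,
\[
\la g_1,z-x\ra+V[u](z)-V[u](x)\le\tfrac12r_1^2-\tfrac12\|x-x_1\|^2,\qquad x\in Q.
\]
Taking $x=z$ gives $\|z-x_1\|\le r_1$. Replacing $g_1$ by $g_2$ therefore adds at most $w(r_1+\|x-x_1\|)$ to the left side. Maximizing over $x$ gives $r(z,g_2)\le r_1+w$. Reliability gives $w\le e(g_2)$, and hence $\Gamma e(g_1)\le(\Gamma+1)e(g_2)$. Now apply \eqref{eq:elem}.
\end{proof}

\begin{lemma}\label{lem:base}
Conditionally on the past, with probability at least $\frac12$ an attempt of level $0$ meets an outlier or is accepted.
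\end{lemma}

\begin{proof}
Replace all answers of the attempt by exact ones, starting from its first outlier. This does not affect runs without outliers, so we may assume that there are none. Condition on $z^0$. Put $r_k=r(z^k,\nabla\phi(z^k))$, $e_k=e(\nabla\phi(z^k))$ and
\[
H(w)=\la\nabla\phi(z^k),w-z^k\ra+V[u](w)-V[u](z^k).
\]
Let $\bar w$ minimize $H$ over $Q$, so that $H(\bar w)=-r_k^2/2$. The curvature is at most $1$. At the midpoint $z^{k+1}$, smoothness of $\phi$ therefore costs at most $\frac18\|w^k-z^k\|^2$, and strong convexity of $V[u]$ gains the same amount. Hence $\Phi(z^{k+1})-\Phi(z^k)\le\frac12H(w^k)$.

The point $\bar w_P=z^k+P(\bar w-z^k)$ is feasible in the problem that defines $w^k$. By strong convexity of that problem,
\[
H(w^k)\le H(\bar w_P)+a\|\xi\|_*\|w^k-\bar w_P\|-\tfrac12\|w^k-\bar w_P\|^2\le H(\bar w_P)+\tfrac12a^2\|\xi\|_*^2 .
\]
Given the history up to $z^k$, \eqref{eq:avg} gives $\mE H(\bar w_P)=-r_k^2/(2\rho)$. Also, \eqref{eq:err} and Minkowski's inequality give $\mE a^2\|\xi\|_*^2\le e_k^2/\rho$.

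Let $z_*$ minimize $\Phi$, and put $e_*=e(\nabla\phi(z_*))$. If $\ba>0$, then $r_k=\|\nabla\phi(z^k)-\nabla\phi(z_*)+z^k-z_*\|$, which is at least $\|\nabla\phi(z^k)-\nabla\phi(z_*)\|$ by monotonicity. So in all cases
\begin{equation}\label{eq:estar}
|e_k-e_*|\le\ba r_k,
\end{equation}
and $e_k^2\le2e_*^2+r_k^2/2$. Altogether,
\[
\mE S(z^{k+1})\le\mE S(z^k)-\frac{\mE r_k^2-4e_*^2}{8\rho}.
\]
Since $r_k^2\ge2S(z^k)$, this implies $\mE S(z^\ell)\le2e_*^2+S(z^0)/(128\rho)$. Write $r,e,D$ for the values of $r_k,e_k,D(z^k)$ at the selected point $z$. Summing over $\ell\le k<2\ell$ and using $\ell\ge8\rho$, we get $\mE r^2\le4e_*^2+\mE S(z^\ell)$. By Markov's inequality, with probability at least $\frac12$,
\begin{equation}\label{eq:markov}
r^2\le12e_*^2+\frac{S(z^0)}{64\rho}.
\end{equation}

It remains to bound $S(z^0)$. Put $w=\|g^0-\nabla\phi(u)\|_*$. By \eqref{eq:rho}, \eqref{eq:three} and convexity,
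\begin{align*}
\Phi(z^0)&\le\phi(u)+\la\nabla\phi(u),z^0-u\ra+(1+\rho)V[u](z^0)\\
&\le\Phi(z)+\rho V[u](z)+w\|z^0-z\|-\tfrac{1+\rho}2\|z^0-z\|^2
\le\Phi(z)+\frac{\rho D^2}2+\frac{w^2}{2\rho}.
\end{align*}
If $\ba>0$, then $\nabla\phi$ is $\rho$-Lipschitz by \eqref{eq:rho}. So in all cases $w\le e(\nabla\phi(u))\le e+\ba\rho D$, and therefore $S(z^0)\le r^2/2+\rho D^2+e^2$. Substituting this and \eqref{eq:estar} into \eqref{eq:markov} gives
\[
\Big(1-24\ba^2-\frac1{128}\Big)r^2\le\frac{D^2}{64}+\Big(24+\frac1{64}\Big)e^2 .
\]
Thus $(z,\nabla\phi(z))$ is $(\frac1{32},7)$-accurate. By Lemmas~\ref{lem:meas} and \ref{lem:facts}(c), the measured pair is $(\frac1{16},10)$-accurate.
\end{proof}

In the next two lemmas, $c_0\le1/30$ is a sufficiently small absolute constant. The constants denoted by $C$ in their statements and proofs depend neither on $c_0$ nor on $C_1$.

\begin{lemma}\label{lem:loop}
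Let $m\ge512$, $\Gamma\ge2$ and $\ba(\Gamma+m)\le c_0$. Suppose that every pair $(z_k,g_k)$ in Algorithm~\ref{alg:loop} is reliable and $(\frac14,\Gamma)$-accurate for its task. Put $e_0=e(0)$. Then, for every $x\in Q$,
\[
\Phi(y_m)-\Phi(x)+V[u_m](x)\le\frac{D(x)^2}\Lambda+\frac{4S(x)}m+C\Big[\Big(1+\frac{\Gamma^2}m\Big)e_0^2+e_0\sqrt{S(x)}\Big].
\]
\end{lemma}

\begin{proof}
Let $\Phi_k=\phi_k+V[u_{k-1}]$, and let $r_k,D_k,e_k$ be the quantities of the $k$-th task at $(z_k,g_k)$. Define
\[
\Psi_k=A_k\big(\Phi(y_k)-\Phi(x)\big)+(1+A_k)V[u_k](x),\qquad Z=\max_{0\le k\le m}\|u_k-x\| .
\]
Convexity, reliability and \eqref{eq:three} give
\[
\Phi_k(z_k)-\Phi_k(x)\le\tfrac12r_k^2-V[u_k](x)+e_k\|z_k-x\|,\qquad \|z_k-x\|\le D_k+Z.
\]
By \eqref{eq:shift}, up to a constant,
\[
(1+A_k)\Phi_k(z)=A_k\phi\Big(\frac{A_{k-1}y_{k-1}+\beta_kz}{A_k}\Big)+\beta_kV[u](z)+(1+A_{k-1})V[u_{k-1}](z).
\]
Hence, by convexity of $\phi$ and $V[u]$,
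\[
(1+A_k)\big(\Phi_k(z_k)-\Phi_k(x)\big)\ge A_k\Phi(y_k)-A_{k-1}\Phi(y_{k-1})-\beta_k\Phi(x)+(1+A_{k-1})\big(\tfrac12D_k^2-V[u_{k-1}](x)\big).
\]
We have $\beta_k\le2\Lambda/m\le1$, so $1+A_{k-1}\ge\frac12(1+A_k)$. Combining the two bounds, and then using accuracy and $e_kD_k\le D_k^2/16+\Gamma^2e_k^2$, we obtain
\[
\frac{\Psi_k-\Psi_{k-1}}{1+A_k}\le\frac{r_k^2}2+e_k(D_k+Z)-\frac{D_k^2}4\le-\frac{D_k^2}{16}+\frac32\Gamma^2e_k^2+e_kZ .
\]

Put $\hat e=e_0+2\ba Z$. By \eqref{eq:child}, the value $e(0)$ of the $k$-th task is at most $\theta_k\hat e$. Here we used that $\nabla d$ is the identity when $\ba>0$. Lemma~\ref{lem:facts}(b) gives $e_k\le\theta_k\hat e+\ba(\frac32D_k+\Gamma e_k)$, and so $e_k\le2\theta_k\hat e+3\ba D_k$. Since $27\ba^2\Gamma^2\le\frac1{32}$ and $3\ba D_kZ\le D_k^2/32+72\ba^2Z^2$, it follows that
\[
\frac{\Psi_k-\Psi_{k-1}}{1+A_k}\le12\Gamma^2\theta_k^2\hat e^2+2\theta_k\hat eZ+72\ba^2Z^2 .
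\]
Now sum, using $(1+A_k)\theta_k=\beta_k$, $\sum_k\beta_k=\Lambda$ and $\theta_k\le2\Lambda/m$. For all $k\le m$,
\begin{align}
\Psi_k&\le V[u](x)+\frac{24\Lambda^2\Gamma^2\hat e^2}m+2\Lambda\hat eZ+72(1+\Lambda)m\ba^2Z^2\notag\\
&\le V[u](x)+\frac{C\Gamma^2e_0^2}m+2\Lambda e_0Z+\frac{Z^2}m .\label{eq:psi}
\end{align}
The second line holds because $\ba\Gamma\le c_0$, $\ba m\le c_0$ and $c_0$ is small.

On the other hand, $\Psi_k\ge\frac12\|u_k-x\|^2-\Lambda S(x)$. Take the index $k$ that attains $Z$, and put $\Theta^2=1+\Gamma^2/m$. Then \eqref{eq:psi} and $4\Lambda e_0Z\le Z^2/4+16\Lambda^2e_0^2$ yield
\[
Z^2\le4V[u](x)+4\Lambda S(x)+C\Theta^2e_0^2 .
\]
Consequently,
\[
\frac{Z^2}m\le\frac{V[u](x)}2+\frac{4\Lambda S(x)}m+C\Theta^2e_0^2,\qquad
2\Lambda e_0Z\le\frac{V[u](x)}2+Ce_0\sqrt{S(x)}+C\Theta^2e_0^2 .
\]
Substitute these into \eqref{eq:psi} for $k=m$, and divide by $A_m=\Lambda$.
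\end{proof}

\begin{lemma}\label{lem:attempt}
The constant $C_1$ can be chosen so that the following holds whenever $t\ge1$ and $\ba(\Gamma_t+m_t)\le c_0$. An attempt of level $t$ is accepted if its own measurement and all pairs returned by its direct calls are reliable.
\end{lemma}

\begin{proof}
Write $m=m_t$, $\Gamma=\Gamma_{t-1}$, $g_\circ=\nabla\phi(z)$, $r=r(z,g_\circ)$, $D=D(z)$ and $e=e(g_\circ)$. Let $r'$ be the value of $r(z',\nabla\phi'(z'))$ in the last task $(\phi',u_m)$. We have
\[
\nabla\phi'(z')=g_\circ+\nabla d(u_m)-\nabla d(u),\qquad \nabla\phi'(z')+q'=g_\circ+q .
\]
So the error level of the last task at its true gradient is also $e$. By Lemma~\ref{lem:facts}(c),
\[
r'^2\le\tfrac14V[u_m](z')+(\Gamma+3)^2e^2 .
\]

Put $J=d(y_m)+d(z')-2d(z)\ge0$. This number is unchanged if $d$ is replaced by $V[u]$ or $V[u_m]$. In particular, $V[u_m](z')\le J+2V[u_m](z)$. By \eqref{eq:shift},
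\[
\tfrac12r'^2=\max_{x\in Q}\{\la g_\circ,z'-x\ra+V[u](z')-V[u](x)\}.
\]
Using $z-z'=y_m-z$ and convexity of $\phi$, we get
\[
\tfrac12(r^2-r'^2)=\la g_\circ,y_m-z\ra+V[u](y_m)-V[u](z)-J\le\Phi(y_m)-\Phi(z)-J .
\]
These relations combine into
\begin{equation}\label{eq:key}
r^2\le(\Gamma+3)^2e^2+2\big[\Phi(y_m)-\Phi(z)+V[u_m](z)\big].
\end{equation}

Lemma~\ref{lem:loop} applies because $\Gamma_{t'}\le\Gamma$. With $x=z$ and $S(z)\le r^2/2$, it turns \eqref{eq:key} into
\[
r^2\le(\Gamma+3)^2e^2+\frac{2D^2}\Lambda+\frac{4r^2}m+C\Big[\Big(1+\frac{\Gamma^2}m\Big)e_0^2+e_0r\Big].
\]
By Lemma~\ref{lem:facts}(b), $e_0\le e+\ba(r+D)$. Since $\ba m\le c_0$ and $\ba\Gamma\le c_0$, the bracket is at most
\[
3\Big(1+\frac{\Gamma^2}m\Big)e^2+er+\frac{8c_0(r^2+D^2)}m .
\]
For small $c_0$, using $m\ge2\Lambda$, we conclude that
\[
\Big(1-\frac5m\Big)r^2-Cer\le\frac{3D^2}\Lambda+\Big[(\Gamma+3)^2+C\Big(1+\frac{\Gamma^2}m\Big)\Big]e^2 .
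\]
Solving this quadratic inequality gives
\[
r\le\sqrt{4D^2/\Lambda+\tilde\Gamma^2e^2}+Ce,\qquad \tilde\Gamma=(1+C/m)\Gamma+C.
\]
By \eqref{eq:elem}, the pair $(z,g_\circ)$ is $(\frac1{32},\Gamma_t-3)$-accurate once $C_1$ is a large enough absolute constant. By Lemma~\ref{lem:facts}(c), the measured pair is $(\frac1{16},\Gamma_t)$-accurate.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $\ba(\Gamma_t+m_t)\le c_0$. Any $K$ calls of $\Solve_t$, on adaptively chosen tasks, terminate almost surely. Together they use at most $C\br(K2^{\gamma t}+hB)$ oracle calls in expectation.
\end{lemma}

\begin{proof}Call a \emph{unit} either a whole call of $\Solve_0$ or one estimate computed outside such calls. Define $W_0=1$ and $W_i=m_iW_{i'}+W_{i-1}+\tau_i$ for $i\ge1$. We claim that $W_i\le2^{13}2^{\gamma i}$.

By induction, $W_{i-1}\le\frac34\cdot2^{13}2^{\gamma i}$. Also, $\tau_i\le2\cdot2^{\gamma i}$. Finally, $m_iW_{i'}\le2^{10}2^{\gamma i}$. For $i\le2j$ this holds because $i'=0$, and for $i>2j$ it holds because $m_i=2^9h$ and $2^{2j\gamma}=2^{12}h$. Adding the three bounds proves the claim.

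Each call contains at most one attempt that has not been rejected. By induction on the level, the number of units used up to any moment is therefore at most $KW_t$ plus the sum of $W_i$ over the rejected attempts of all levels $i\ge1$.

Consider a rejected attempt of level $i\ge1$. By Lemma~\ref{lem:attempt}, its own measurement or a measurement returned by one of its direct calls is unreliable. Charge the attempt to such a measurement. The length $\tau$ of this measurement is at least $2^{\gamma(i-2j)}$, so $W_i\le2^{25}h\tau$.

No measurement is charged twice. The final measurement of a rejected attempt can be charged only by that attempt, and the final measurement of an accepted attempt only by the attempt that called it. Different measurements use disjoint oracle calls. By Lemma~\ref{lem:meas}, the unreliable ones therefore have total length at most $2B$. Hence the number of units never exceeds $U=KW_t+2^{26}hB$.

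At most $U+B$ attempts of level $0$ are accepted or meet an outlier. By Lemma~\ref{lem:base}, the expected number of attempts of level $0$ is at most $2(U+B)$. Each such attempt, and each estimate, has conditional expected cost at most $C\br$. This proves the lemma.
\end{proof}

\begin{theorem}\label{th:main}
There are absolute constants $c,C,C_2>0$ with the following property. Let Assumptions~\ref{A:P}--\ref{A:O} hold. Let $T=R/\sqrt\e\ge2$, $h=2^j\in[2,T]$ and $G=T^{C_2/h}\ln T$. Suppose that
\begin{equation}\label{eq:cond}
\alpha\le\frac c{h+G},\qquad \delta\le\frac{c\,\e}{\sqrt\rho\,R\,(1+G/\sqrt h)} .
\end{equation}
Then, with probability one, Algorithm~\ref{alg:main} returns $\hat x\in Q$ with $f(\hat x)-f_*\le\e$. Its expected number of oracle calls is at most
\begin{equation}\label{eq:main}
C\br\,\big(T^{1+12/j}+hB\big).
\end{equation}
\end{theorem}

\begin{proof}
We have $\lambda=4T^2$, $2^t\le8T^2$ and $m_t=512h$. Since $\sum_{i\le t}1/m_i\le(3+t/h)/512$,
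\[
\Gamma_t\le(10+C_1t)\exp\Big(C_1\sum_{i\le t}\frac1{m_i}\Big)\le CG
\]
for a suitable $C_2$. So \eqref{eq:cond} with small $c$ ensures $\ba(\Gamma_t+m_t)\le c_0$, and the lemmas above apply at all levels up to $t$.

1. We first bound the cost. Consider one step of the outer loop. By Lemma~\ref{lem:meas}, at most $2B/\tau_{t'}$ of the returned pairs are unreliable, which is fewer than half of them. A measurement of length $2B+1$ is always reliable. Suppose that the drawn point comes from a reliable pair. Two applications of Lemma~\ref{lem:facts}(c) show that the new pair is $(\frac14,\Gamma_{t'}+6)$-accurate, and $\Gamma_{t'}+6\le\Gamma_t$. Hence each step needs at most two draws in expectation. In total, the long measurements cost at most $C\br h(B+1)$ calls in expectation.

The number of outer calls of $\Solve_{t'}$ is at most $m_t(1+4B/\tau_{t'})$. By Lemma~\ref{lem:cost}, their expected cost is at most $C\br(h2^{\gamma t'}+hB)$. Here $t'=t-2j$, so
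\[
h\le h2^{\gamma t'}\le2^{\gamma t}\le CT^{1+12/j}.
\]
This proves \eqref{eq:main} and almost sure termination.

2. We now bound the error. Every pair used in the outer loop is reliable and $(\frac14,\Gamma_t)$-accurate. Apply Lemma~\ref{lem:loop} with $x=x_*$. For the outer task, $e_0=\lambda\bd$ and $D(x_*)^2\le2R^2$. Also $S(x_*)\le R^2$, because $\Phi\ge\lambda f_*$ on $Q$. Therefore
\[
\lambda(f(\hat x)-f_*)\le R^2+\Phi(\hat x)-\Phi(x_*)\le2R^2+C\Big[\Big(1+\frac{G^2}h\Big)\lambda^2\bd^2+\lambda\bd R\Big].
\]
By \eqref{eq:cond}, $\lambda\bd(1+G/\sqrt h)\le36cR$. For small $c$, the right side is at most $4R^2=\lambda\e$.
\end{proof}

\begin{remark}\label{rm:regimes}
Fix a small $\eta>0$, and let $T$ be large enough in terms of $\eta$. Three choices of $h$ give the following guarantees, with constants depending on $\eta$.
\[
\begin{array}{c|c|c|c}
h\text{ of order}&\text{expected calls}&\text{admissible }\alpha&\text{admissible }\delta\\ \hline
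T^\eta&\br\,(T+T^\eta B)&T^{-\eta}&\e/(\sqrt\rho R)\\
\ln T&\br\,(T^{1+o(1)}+B\ln T)&1/\ln T&\e/(\sqrt{\rho\ln T}\,R)\\
2^{12/\eta}&\br\,(T^{1+\eta}+B)&T^{-\eta}&T^{-\eta}\e/(\sqrt\rho R)
\end{array}
\]
For comparison, \eqref{eq:source} has $B=\alpha=0$ and admits $\delta$ of order $\e/(\rho P_0)$, where $P_0^2\ge V[x_0](x_*)$. In the first row, $T^{1-\eta}$ outliers do not change the order of the complexity.
\end{remark}

\section{Extension for Strongly Convex Functions}\label{S:sc}

As in \cite{DGTZ}, restarts give a linear rate.

\begin{theorem}\label{th:sc}
Let Assumptions~\ref{A:P}--\ref{A:O} hold in a Euclidean setup. Let $f$ be $\mu$-strongly convex on $Q$ with $0<\mu\le1$, let $f(x_0)-f_*\le\e_0$, and let $0<\e<\e_0$. Put $T=2/\sqrt\mu$, and take $h$ and $G$ as in Theorem~\ref{th:main}. Suppose that
\[
\alpha\le\frac c{h+G},\qquad\delta\le\frac{c\sqrt{\mu\e}}{\sqrt\rho\,(1+G/\sqrt h)} .
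\]
Then Algorithm~\ref{alg:main} with restarts finds an $\e$-solution with probability one. The expected number of calls is at most
\[
C\br\,\big(\mu^{-1/2-6/j}+hB\big)\lceil\log_4(\e_0/\e)\rceil .
\]
\end{theorem}

\begin{proof}
Put $\e_i=4^{-i}\e_0$. If the objective gap at $x$ is at most $\e_{i-1}$, then $V[x](x_*)\le R_i^2:=\e_{i-1}/\mu$. Run Algorithm~\ref{alg:main} from $x$ with radius $R_i$ and accuracy $\e_i$. Then $R_i/\sqrt{\e_i}=T$. Moreover, $\e_i/R_i=\frac12\sqrt{\mu\e_i}\ge\frac14\sqrt{\mu\e}$ for $i\le\lceil\log_4(\e_0/\e)\rceil$. So Theorem~\ref{th:main} applies to each run, conditionally on the earlier ones.
\end{proof}

\section{Examples of Applications}\label{S:ex}

In Sections~\ref{S:bcd}--\ref{S:df}, the quantities $T$, $h=2^j$ and $G$ are as in Theorem~\ref{th:main}. All solutions are obtained with probability one, and all counts are expectations.

\subsection{Accelerated Random Block-Coordinate Descent}\label{S:bcd}

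Let $Q$ be a product of $n$ sets, each with its own proximal setup, for example Euclidean or entropy. Let the $i$-th block derivative be $L_i$-Lipschitz along its block, and put $L_0=\min_iL_i$. Suppose that all but $B$ computed block derivatives have error at most $\Delta$ in the dual norm of their block.

This is case (B) of Assumption~\ref{A:P}. Assumption~\ref{A:S} is the usual block descent inequality. Assumption~\ref{A:O} holds with $\delta=\Delta/\sqrt{L_0}$ and $\alpha=0$. Theorem~\ref{th:main} gives the following result.

\begin{corollary}
If $\Delta(1+G/\sqrt h)\le c\e\sqrt{L_0/n}/R$, then an $\e$-solution is found with
\[
O\big(n\ln(2n)(T^{1+12/j}+hB)\big)
\]
block derivatives.
\end{corollary}

\subsection{Accelerated Directional Search}

Let $\nabla f$ be $L$-Lipschitz on $\R^n$ in the norm $\|\cdot\|_2$, and let $R^2\ge\frac L2\|x_0-x_*\|_2^2$. A query with a unit vector $v$ returns $\la\nabla f(x),v\ra$. On all but $B$ queries, the error is at most $\Delta+\alpha_0|\la\nabla f(x),v\ra|$, where $\alpha_0=0$ unless $Q=\R^n$.

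For $Q=\R^n$, uniformly random directions give case (E) with $P=vv^T$ and $\rho=n$. If the method chooses the directions, the factor $n$ in front of $B$ can be removed, for any closed convex $Q$. We use decoding by $\ell_1$-minimization \cite{CT}.

\begin{corollary}\label{cor:dir}
If $\alpha_0\le c/(h+G)$ and $\Delta(1+G/\sqrt h)\le c\e\sqrt{L/n}/R$, then an $\e$-solution is found with
\[
O\big(nT^{1+12/j}+hB\big)
\]
directional derivatives.
\end{corollary}

\begin{proof}
By Kashin's theorem \cite{Kas}, there is an absolute constant $c_K>0$ with the following property. For every $n$, some $2n\times n$ matrix $M$, whose rows form two orthonormal bases, satisfies $\|Mv\|_1\ge c_K\sqrt n\|v\|_2$ for all $v$.

Query the rows of $M$ at $x$ to get $y=M\nabla f(x)+\xi$. Let $\hat g$ minimize $\|M\hat g-y\|_1$, and put $v=\hat g-\nabla f(x)$. Suppose that the set $I$ of outliers in this group has $|I|\le c_K^2n/32$. Then
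\[
\|(Mv)_I\|_1\le\sqrt{2|I|}\,\|v\|_2\le\tfrac14c_K\sqrt n\|v\|_2 .
\]
From $\|Mv-\xi\|_1\le\|\xi\|_1$ and the triangle inequality,
\[
\tfrac12c_K\sqrt n\|v\|_2\le\|Mv\|_1-2\|(Mv)_I\|_1\le2\|\xi_{I^c}\|_1\le4n\Delta+4\alpha_0\sqrt n\|\nabla f(x)\|_2 .
\]
So, in the norm $\sqrt L\|\cdot\|_2$, groups of $2n$ queries form an oracle with $P$ equal to the identity, $\delta=8\Delta\sqrt{n/L}/c_K$ and $\alpha=8\alpha_0/c_K$. At most $32B/(c_K^2n)$ of its calls are outliers. Apply Theorem~\ref{th:main} with $\rho=1$.
\end{proof}

\begin{remark}
Take $j=\lceil12/\eta\rceil$, $T\ge2^j$ and any budget $N\ge CnT^{1+\eta}$. By Markov's inequality, the method stops within this budget with probability at least $0.9$, even if $B=\lfloor c\,2^{-12/\eta}N\rfloor$. Thus a fixed fraction of all answers may be arbitrary, and this fraction does not depend on $n$ or $\e$. The wrong answers may come in a single burst.
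\end{remark}

\subsection{Accelerated Derivative-Free Methods}\label{S:df}

Keep the function class of the previous subsection. Suppose that $f$ can be evaluated near $Q$, with error at most $\Delta_0>0$ on all but $B$ evaluations. Compute each directional derivative from two new values, with step $2\sqrt{\Delta_0/L}$. Its error is at most $2\sqrt{L\Delta_0}$ unless one of these values is an outlier. Each outlier spoils at most one derivative, so Corollary~\ref{cor:dir} applies.

\begin{corollary}
If $\Delta_0(1+G^2/h)\le c\e^2/(nR^2)$, then an $\e$-solution is found with $O(nT^{1+12/j}+hB)$ function values.
\end{corollary}

The derivative-free coordinate and block-coordinate oracles of \cite{DGTZ} belong to case (B). Their oracle with a random direction inside a random block belongs to case (E), with $\rho=p$. In each of them a wrong function value spoils at most one call. Theorem~\ref{th:main} therefore applies, with $\delta$ equal to the finite-difference error.

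\subsection{Accelerated Gradient Method with Relative Error}

Let $f$ be $L$-smooth and $\mu$-strongly convex on $\R^n$, and put $\kappa=L/\mu$. Suppose that the oracle returns $g$ with $\|g-\nabla f(x)\|_2\le\alpha\|\nabla f(x)\|_2$. Apply Theorem~\ref{th:sc} in the norm $\sqrt L\|\cdot\|_2$, so that $T=2\sqrt\kappa$. Taking $h$ of order $\kappa^{\eta/2}$, or of order $\ln\kappa$, gives the following result.

\begin{corollary}\label{cor:rel}
Fix $\eta\in(0,1)$, let $\kappa$ be large enough in terms of $\eta$, and let $\e\le\e_0/2$.
\begin{enumerate}
\item If $\alpha\le\kappa^{-\eta}$, then $O_\eta(\sqrt\kappa\ln(\e_0/\e))$ calls suffice.
\item If $\alpha\le c/\ln\kappa$, then $\kappa^{1/2+O(1/\ln\ln\kappa)}\ln(\e_0/\e)$ calls suffice.
\end{enumerate}
\end{corollary}

\section{Lower Bounds}\label{S:low}

The term of order $\rho T$ is the usual accelerated complexity, and it is present already for exact oracles; see \cite{NY,Nes04,Dorn}. Here we examine the dependence on $B$, $\delta$ and $\alpha$.

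\begin{proposition}\label{pr:lower}
Consider case (B) with $n$ scalar Euclidean blocks, $L_i=1$ and $x_0=0$. Suppose that a method returns an $\e$-solution with probability one on every instance with parameters $R,\delta,B$. Then $\delta\le\e/(\sqrt nR)$, and on some instance the method makes at least $n(B+1)$ calls in expectation.
\end{proposition}

\begin{proof}
Let $Q=[-R/\sqrt n,R/\sqrt n]^n$ and $f_\pm(x)=\pm\delta\sum_ix^{(i)}$. The answer zero is always admissible for both functions. At every point their objective gaps sum to $2\sqrt n\delta R$. This proves the first claim.

Now let $Q=[-R,R]^n$ and $f_\pm(x)=\pm2\e x^{(1)}/R$. No point is an $\e$-solution for both functions. Let the oracle answer zero on the first $B$ calls that select block $1$. The two transcripts coincide until this block is selected for the $(B+1)$-th time, so the method cannot stop earlier. The expected time of that event is $n(B+1)$.
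\end{proof}

For relative errors we use the classical model of \cite{Nes04}. A \emph{span method} works in a Hilbert space and starts at $0$. Its queries and its output lie in the linear span of the previous answers. The method of Corollary~\ref{cor:rel}, started at $0$, has this property. We replace the tridiagonal matrix of \cite{Nes04} by a shifted fractional difference, an operator known from the numerical analysis of fractional diffusion \cite{MT}.

\begin{theorem}\label{th:lower}
Let $\alpha\in(0,1)$ and $\kappa\ge5$. There are a strongly convex quadratic on $\ell_2(\mathbb Z)$, with condition number at most $\kappa$, and a gradient oracle with relative error at most $\alpha$, for which the following holds. Every span method needs at least
\[
\tfrac12(\kappa/5)^{1/2+\alpha/8}
\]
calls to halve the distance to the minimizer.
\end{theorem}

\begin{proof}
Put $\vartheta=\arctan\alpha$, $\nu=2-2\vartheta/\pi$ and $\mu=5/\kappa$. Expand
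\[
\psi(z)=-z^{-1}(1-z)^\nu=\sum_{k\ge-1}b_kz^k .
\]
The coefficients are real and absolutely summable. Define
\[
(Mx)_i=\mu x_i+\sum_{k\ge-1}b_kx_{i+k},\qquad H=\tfrac12(M+M^T).
\]
The Fourier multiplier of $M$ is
\[
\mu+\psi(\exp(\mathrm i\omega))=\mu+\big(2\sin\tfrac\omega2\big)^\nu\exp\big(\mathrm i(1-\tfrac\nu2)(\pi-\omega)\big),\qquad 0<\omega<2\pi .
\]
The argument of the second term lies in $[-\vartheta,\vartheta]$. The multiplier of $H$ is the real part of this expression. Hence $\mu I\preceq H\preceq5I$, and $\|(M-H)v\|\le\alpha\|Hv\|$ for all $v$.

Let $\zeta\in(0,1)$ solve $(1-\zeta)^\nu=\mu\zeta$. Put $x_{*,i}=\zeta^i$ for $i\ge0$, and $x_{*,i}=0$ for $i<0$. Take $f(x)=\frac12\la H(x-x_*),x-x_*\ra$, and let the oracle return $M(x-x_*)$. Its relative error is at most $\alpha$.

For $i\ge1$ we have $(Mx_*)_i=\zeta^i(\mu+\psi(\zeta))=0$. The operator $M$ extends a support to the right by at most one index. So, after $N$ calls, the output $x$ vanishes at all indices $i\ge N$. Therefore
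\[
\frac{\|x-x_*\|}{\|x_*\|}\ge\zeta^N\ge1-N(1-\zeta)\ge1-N\mu^{1/\nu}.
\]
Halving the distance requires $N\ge\frac12\mu^{-1/\nu}$. Finally, $1/\nu\ge\frac12+\frac\vartheta{2\pi}\ge\frac12+\frac\alpha8$, because $\arctan\alpha\ge\pi\alpha/4$.
\end{proof}

Thus a span method that halves the distance in $O(\sqrt\kappa)$ calls can tolerate only $\alpha=O(1/\ln\kappa)$. A complexity $\kappa^{1/2+o(1)}$ requires $\alpha\to0$.

\section*{Conclusion}

Accelerated randomized methods do not need a uniformly accurate oracle. If proximal points are checked on all scales, arbitrary answers enter the complexity additively and the optimal level of absolute error can be tolerated. In the unconstrained Euclidean case, a relative error $T^{-\eta}$ costs only a constant factor for every fixed $\eta>0$.

Two gaps remain. We do not know whether $O(\br(T+B))$ calls suffice, with no factor $T^\eta$ in either term. We also do not know where, between $\kappa^{-\eta}$ and $1/\ln\kappa$, relative errors begin to rule out the exact accelerated complexity.

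\end{document}
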